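\documentclass[11pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal A}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\calX}{\mathcal X}
\newcommand{\bbE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\stp}[1]{\langle #1\rangle}
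\newcommand{\lft}{\mathrm{left}}
\newcommand{\rgt}{\mathrm{right}}

\title{Near-Optimal Deterministic Performative Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecast is \emph{performative} if publishing it changes the outcome it describes. \citet{grunberg1954} and \citet{simon1954} showed that a correct public forecast exists whenever the reaction to it is continuous, but not how to find one from data. \citet{perdomo2025} showed how to learn forecasts that pass every test in a family $\calA$ on the outcomes they induce. His predictors, however, are \emph{random mixtures} of many models. This left open whether a single deterministic model, which is what the 1954 theorems promise, can be learned at comparable cost.

We show that it can. For every Lipschitz reaction, however strong and whether or not it is monotone, we learn a deterministic $\eps$-performatively multicalibrated predictor from $\widetilde O(\log|\calA|/\eps^2)$ samples. This is the supervised rate up to logarithmic factors, and the Lipschitz constant $\lambda$ enters only through those factors. The learner deploys $O(\log(\lambda/\eps))$ deterministic models, which is optimal. We also prove that one factor of $\log(\lambda/\eps)$ in the sample size is necessary. As applications, we obtain a single model that is performatively stable for many losses at once, and deterministic multicalibration of quantiles and expectiles at the minimax rate.
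\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\paragraph{Performative prediction and multicalibration.}
Risk scores and election forecasts change how people behave, and \citet{morgenstern1928} doubted that public forecasts can be accurate at all. \citet{grunberg1954} and \citet{simon1954} replied with a fixed point argument. If the mean outcome $\mu(x,v)\in[0,1]$ in context $x$ is continuous in the published value $v\in[0,1]$, then some $v$ satisfies $\mu(x,v)=v$. When $\mu$ is unknown and contexts rarely repeat, no finite sample can locate such a value for every $x$. \citet{perdomo2025} gave a learnable form of the goal, based on multicalibration \citep{hebert2018} and outcome indistinguishability \citep{dwork2021}. A predictor $h$ is \emph{$\eps$-performatively multicalibrated} for a family $\calA$ of tests if
\[
  \bigl|\bbE[a(X,h(X))\,(Y-h(X))]\bigr|\le\eps\qquad\text{for all }a\in\calA,
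\]
where $Y$ is the outcome that follows the publication of $h(X)$.

\paragraph{Performative stability.}
A related goal is a model that cannot be improved by retraining on the data it induces \citep{perdomo2020}. The standard guarantees for finding one such model assume that performative effects are weak enough for retraining to contract \citep{perdomo2020,mendler2020}. Just beyond that regime, finding a stable point of a parametric family is PPAD-hard \citep{anagnostides2026}. Stable \emph{mixtures} can be learned with no assumption on the reaction \citep{farina2026a,farina2026b}.

\paragraph{Randomized versus deterministic forecasts.}
The learner of \citet{perdomo2025} deploys a new model after each observation and returns the uniform mixture of all of them. It attains the supervised $n^{-1/2}$ error rate. But the forecast a person receives then depends on a coin toss, and every model in the mixture may be badly wrong on its own. To our knowledge, no sample complexity bound was known for deterministic performative multicalibration with general tests and strong performative effects.

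In supervised learning, \citet{noarov2026} recently showed that randomization is unnecessary. Their idea is to let a predictor randomize at a context only as far as the data leave that context uncertain, and then to fix its coins. They assume that outcomes do not react to predictions, so that each observation of a context is informative about every prediction that could be made there. Under performativity an observation concerns only the value that was published. A context may also have many correct forecasts, separated by very bad ones. Does feedback make randomization necessary again?

\begin{center}
\textit{Up to logarithmic factors, it does not. Under any Lipschitz reaction,\\
a deterministic forecast that is calibrated on its own consequences\\
can be learned from as few samples as a forecast that has no consequences.}
\end{center}

\subsection{Our results}

Let $L=\log(2|\calA|)$, and let $\lambda\ge1$ bound the Lipschitz constant of the residual $v\mapsto\mu(x,v)-v$. The notation $\widetilde O(\cdot)$ hides factors polylogarithmic in $1/\eps$, $\lambda$ and $L$. We assume nothing about how $\mu$ depends on $x$.

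\begin{enumerate}[leftmargin=2em,label=\textbf{\arabic*.}]
\item \emph{Deterministic Performative Multicalibration (Theorem~\ref{thm:main}).}
For every finite family of bounded tests, we learn a deterministic $\eps$-performatively multicalibrated predictor using
\[
 \widetilde O\left(\frac{L}{\eps^2}\right)\text{ samples}
 \qquad\text{and}\qquad
 O\left(\log\frac\lambda\eps\right)\text{ deployments}.
\]

\item \emph{Lower Bounds (Theorem~\ref{thm:lower}).}
Deterministic predictors require $\Omega(L\log(\lambda/\eps)/\eps^2)$ samples in the worst case, and $\Omega(\log(\lambda/\eps))$ deployments of deterministic models. Since randomized predictors can avoid all dependence on $\lambda$, determinism has a price, and that price is polylogarithmic.

\item \emph{ECE, Elicitable Properties and Stability (Section~\ref{sec:applications}).}
For constant $\lambda$ and polynomially many groups, we obtain the optimal $\widetilde O(\eps^{-3})$ rate for multicalibration measured by expected calibration error (ECE). The same rate holds for quantiles and expectiles. This answers the ECE case of a question of \citet{collina2026} for these properties. We also obtain a single predictor that is performatively stable for every loss in a finite class. If the reaction is discontinuous but the tests are Lipschitz, randomization can be confined to two adjacent values of a fine grid.

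\item \emph{Polynomial Time (Theorem~\ref{thm:poly}).}
The learner of Theorem~\ref{thm:main} takes exponential time. A simpler polynomial-time learner uses $\widetilde O(L/\eps^4)$ samples in general, and $\widetilde O(L/\eps^2)$ when the residual is monotone. We do not know whether the optimal rate can be reached in polynomial time without monotonicity.
\end{enumerate}

\subsection{Technical overview}

Write $\phi(x,v)=\mu(x,v)-v$, and let $p_x$ be the probability of context $x$.

\paragraph{A one-point obstruction.}
Take a single context, the self-defeating reaction $\mu(v)=1-v$, and the single test $a\equiv1$. Publishing $0$ or $1$ with equal probability passes the test exactly. Either value alone has error $1$, and the only correct deterministic forecast is $1/2$. So one cannot simply fix the coins of a good mixture.

\paragraph{A first attempt: interval hints.}
\citet{noarov2026} confine the predictions at $x$ to a confidence interval, on which the residual is at most $r(x)\approx\min\{1,(np_x)^{-1/2}\}$ for a sample of size $n$. Fixing the coins independently across contexts then perturbs each test by noise of variance
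\[
  \sum_xp_x^2r(x)^2\lesssim\frac1n,
\]
which is no more than the sampling noise. To copy this argument we would need an interval across which $\phi(x,\cdot)$ changes sign and \emph{throughout} which it is $O(r(x))$. Bisection finds one if $\phi(x,\cdot)$ is monotone. Otherwise a bump of height $r$ can hide in any window of width $r/\lambda$. Scanning for such bumps takes about $\lambda/r^3$ observations of $x$, and we have only about $1/r^2$. Alternatively, one can solve frequent contexts individually and round the others blindly. As in the supervised case, this gives only $\widetilde O(L/\eps^4)$.

\paragraph{Our solution.}
We keep the variance budget above, but certify only the two ends of an interval. Each context holds a \emph{bracket}, and all brackets are bisected in parallel. The observations at a midpoint either reveal the sign of $\phi$, in which case we call the point \emph{hard}, or show that $|\phi|\le r(x)$, in which case we call it \emph{soft}. Soft points are safe to randomize over, but they do not say which half to keep. We pick a half anyway, or stop the context at a soft endpoint. Many of these guesses are wrong, and a bracket may end up containing no root. We maintain only that the wrong guesses can still be cancelled, across the population, by stopping other contexts. The proof has four ingredients.

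\begin{enumerate}[leftmargin=2em,label=(\arabic*)]
\item \emph{A potential that survives bisection} (Section~\ref{sec:potential}). Every mixture of tests assigns a payoff to every bracket. The worst-case mean payoff starts at zero, and it equals the multicalibration error once all contexts have stopped. Whatever is observed at the midpoint, some randomized move reproduces the old payoff exactly, with the unknown residual at the midpoint cancelling out.
\item \emph{Learning the move} (Section~\ref{sec:online}). Online learning turns this identity into one randomized move that works for all mixtures. The payoff is not linear in the mixture, so we use chaining to keep the regret at $\widetilde O(\sqrt{nL})$.
\item \emph{Hints and cells} (Section~\ref{sec:hints}). Repeated contexts tell us which midpoints are hard. Sorting a sample gives finitely many rounding cells.
\item \emph{Rounding at every level} (Section~\ref{sec:rounding}). The available moves differ only through residuals at soft points, so their coins can be fixed within the variance budget. Each context then has a single midpoint to examine at the next level.
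\end{enumerate}

\subsection{Additional Related Work}

\paragraph{Derandomization in supervised learning.}
Eliminating randomization on atomless spaces goes back to \citet{dvoretzky1951}. \citet{larsen2024} derandomize label-consistent multi-distribution learning by trading the mass of a point against its label bias. From \citet{noarov2026} we take mass-adaptive hints, the variance budget, the lexicographic cells and rounding with one seed per cell. The bracket potential and its interleaving with rounding are new. \citet{okoroafor2026} extends their rounding to VC classes, and \citet{lu2026} separate deterministic from randomized predictors for calibrated multiaccuracy. These results concern outcomes that do not react to predictions.

\paragraph{Performative prediction and root finding.}
\citet{kim2023} study a different goal, performative optimality, when outcomes depend on one of finitely many decisions. \citet{farina2026b} reduce the number of deployments needed to find a stable mixture. Our results do not conflict with the hardness result of \citet{anagnostides2026}: our predictor is not confined to a parametric family, and each outcome reacts only to its own scalar forecast. With one context, our problem is stochastic root finding \citep{robbins1951}, and it is closely related to noisy binary search \citep{karp2007}. Our lower bound is a direct sum of the usual hard instances for that problem.

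\paragraph{Tools.}
Mixing two forecasts across a sign change and averaging the online iterates are standard in calibration \citep{foster1999,gupta2022}. Our chaining uses Maurey's sampling argument \citep{pisier1981}, with one learner per scale as in \citet{gaillard2015}. We handle range constraints with a surrogate gain in the style of \citet{cutkosky2018}. Testing against positive parts of mixtures is familiar from proofs of the dense model theorem \citep{gowers2010}.

\section{Setting and definitions}\label{sec:setting}

\subsection{Environments and deployments}

Contexts are drawn from an unknown distribution $P$ on a Borel set $\calX\subseteq[0,1]^d$, and $p_x=P(\{x\})$. When $v\in[0,1]$ is published in context $x$, the learner observes a \emph{residual} $Z\in[-1,1]$. Its law is an unknown function of $(x,v)$, with mean $\phi(x,v)$. We always assume
\begin{equation}\label{eq:boundary}
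  \phi(x,0)\ge0\ge\phi(x,1)\qquad\text{for all }x.
\end{equation}
The environment is \emph{$\lambda$-Lipschitz} if $|\phi(x,v)-\phi(x,v')|\le\lambda|v-v'|$ for all $x,v,v'$. The bound $\lambda\ge1$ is known to the learner. The main example is $Z=Y-v$ for an outcome $Y\in[0,1]$ with mean $\mu(x,v)$. There \eqref{eq:boundary} is automatic, and $\lambda$ can be taken to be one more than the Lipschitz constant of $\mu(x,\cdot)$.

In a \emph{deployment}, the learner chooses a deterministic predictor $h:\calX\to[0,1]$ and a batch size. It receives that many independent pairs $(X,Z)$, generated by publishing $h(X)$. Deployments may be chosen adaptively and using internal randomness. All functions are measurable, logarithms are natural, and $C$ is a universal constant that may change from line to line.

\subsection{Performative multicalibration error}

\begin{definition}
Let $\calA$ be a finite nonempty family of tests $a:\calX\times[0,1]\to[-1,1]$. The error of a deterministic predictor $h$ is
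\[
  \Err(h)=\max_{a\in\calA}\bigl|\bbE[a(X,h(X))\,\phi(X,h(X))]\bigr|.
\]
For a randomized predictor, the expectation also includes the published value.
\end{definition}

Set $L=\log(2|\calA|)$, and then add the negation of every test to $\calA$. This leaves $\Err$ unchanged and gives $|\calA|\le e^L$. Let $\calC=\conv(\calA)$, so that $0\in\calC$. For a target $\eps\in(0,1/10)$ and a batch size $n\ge4$, define
\begin{equation}\label{eq:params}
 \gamma=\frac{\eps}{36},\qquad
 B=\left\lceil\log_2\frac\lambda\gamma\right\rceil,\qquad
 J=3\log n,\qquad
 r(x)=\min\left\{1,\,4\sqrt{\frac{J}{np_x}}\right\},
\end{equation}
with $r(x)=1$ when $p_x=0$. The radius $r$ is used only in the analysis. Let $\Gamma$ be the grid of multiples of $2^{-B}$ in $[0,1]$. In a $\lambda$-Lipschitz environment, $\phi(x,\cdot)$ changes by at most $\gamma$ between adjacent grid points.

\section{A potential that survives bisection}\label{sec:potential}

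A \emph{state} is either a \emph{stop} $\stp v$ with $v\in\Gamma$, or a \emph{bracket} $(u,w,\alpha,\beta)$ with $u<w$ in $\Gamma$ and $\alpha,\beta\in\{0,1\}$. The endpoint $u$ is \emph{soft} if $\alpha=1$ and \emph{hard} otherwise, and $\beta$ plays the same role for $w$. A \emph{plan} $\pi$ assigns a state to each context. A \emph{randomized plan} assigns a distribution over states. A plan has \emph{level $j$} if all its brackets have length $2^{-j}$. A plan with only stops is a deterministic predictor.

\begin{definition}[Sound plans]
A plan $\pi$ is \emph{sound} if the following hold whenever $\pi(x)=(u,w,\alpha,\beta)$. If $u$ is hard then $\phi(x,u)\ge0$. If $w$ is hard then $\phi(x,w)\le0$. Each soft endpoint $v$ has $|\phi(x,v)|\le r(x)$.
\end{definition}

Let $\Omega$ be the set of triples $(x,b,e)$ in which $x$ is a context, $b$ is a bracket and $e\in\{\lft,\rgt\}$. A \emph{weighting} is a pair $f=(c,\psi)$ of bounded real functions on $\calX\times[0,1]$ and on $\Omega$. Its norm $\|f\|$ is the larger of the two supremum norms. Its \emph{payoffs} at a stop and at a bracket $b=(u,w,\alpha,\beta)$ are
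\begin{align*}
 G_f(x,\stp v)&=c(x,v)\,\phi(x,v),\\
 G_f(x,b)&=-\alpha\,\psi(x,b,\lft)\,\phi(x,u)+\beta\,\psi(x,b,\rgt)\,\phi(x,w).
\end{align*}
The payoff is linear in $f$, and $|G_f|\le2\|f\|$. When $\psi\ge0$, a bracket is charged for a soft endpoint whose residual has the wrong sign and credited for one with the right sign.

Each mixture $c\in\calC$ determines a weighting $f_c=(c,\psi_c)$. For $b=(u,w,\alpha,\beta)$, put
\begin{equation}\label{eq:psi}
\begin{gathered}
 \xi=\alpha\max\{-c(x,u),0\},\qquad \zeta=\beta\max\{c(x,w),0\},\\
 \psi_c(x,b,\lft)=\frac{\xi^2}{\xi+\zeta},\qquad
 \psi_c(x,b,\rgt)=\frac{\zeta^2}{\xi+\zeta},
\end{gathered}
\end{equation}
with $0/0=0$. Then $0\le\psi_c\le1$. The function $\xi^2/(\xi+\zeta)$ is continuous on $[0,1]^2$, and its partial derivatives lie in $[-1,1]$ away from the origin. Hence
\begin{equation}\label{eq:lip}
 |\psi_c(x,b,e)-\psi_{c'}(x,b,e)|\le|c(x,u)-c'(x,u)|+|c(x,w)-c'(x,w)|.
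\end{equation}

\begin{definition}[Potential]
The potential of a plan is
\[
  \Phi(\pi)=\sup_{c\in\calC}\bbE\,G_{f_c}(X,\pi(X)).
\]
For a randomized plan, the expectation also includes the state.
\end{definition}

Taking $c=0$ shows that $\Phi\ge0$. The initial plan $\pi_0\equiv(0,1,0,0)$ is sound by \eqref{eq:boundary}, and $\Phi(\pi_0)=0$. On plans with only stops, $\Phi$ equals $\Err$.

We pass from one plan to the next by choosing, for each $x$, a state from a \emph{menu} $M_x$. If $\pi(x)$ is a stop, then $M_x=\{\pi(x)\}$. If $\pi(x)=(u,w,\alpha,\beta)$, with midpoint $m=(u+w)/2$, there are two kinds of menu.

\begin{itemize}[leftmargin=2em]
\item The \emph{refining menu} is used at levels below $B$. It depends on a \emph{hint} in $\{+,-,0\}$ for $x$. It contains the stops at the soft endpoints, together with
\[
\begin{cases}
 (m,w,0,\beta)&\text{if the hint is }+,\\
 (u,m,\alpha,0)&\text{if the hint is }-,\\
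 (u,m,\alpha,1)\text{ and }(m,w,1,\beta)&\text{if the hint is }0.
\end{cases}
\]
The hints are \emph{valid} if, for every such $x$, these three cases imply $\phi(x,m)>0$, $\phi(x,m)<0$ and $|\phi(x,m)|\le r(x)$ respectively.
\item The \emph{closing menu} is used at level $B$. It contains the stops at the soft endpoints, or only $\stp u$ if both endpoints are hard.
\end{itemize}

The next lemma is the reason for the choice \eqref{eq:psi}. However the new brackets are weighted, the learner can hold its payoff to what $c$ alone already assigned to the old state.

\begin{lemma}[One-step response]\label{lem:step}
Fix a plan $\pi$ and its menus. Let $f=(c,\psi)$, where $c\in\calC$ and $\psi:\Omega\to[0,1]$ is arbitrary. For each $x$ there is a distribution $q$ on $M_x$, computable without knowing $\phi$, with the following property.
\begin{enumerate}[label=(\roman*)]
\item For refining menus with any hints, $\bbE_{\sigma\sim q}G_f(x,\sigma)=G_{f_c}(x,\pi(x))$.
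\item For closing menus, if $\pi$ is sound and of level $B$ and the environment is $\lambda$-Lipschitz, then $\bbE_{\sigma\sim q}G_f(x,\sigma)\le G_{f_c}(x,\pi(x))+\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are trivial if $\pi(x)$ is a stop. Let $\pi(x)=b=(u,w,\alpha,\beta)$, drop $x$ from the notation, and take $\xi,\zeta$ from \eqref{eq:psi}.

Suppose first that $\xi+\zeta>0$. If $\xi>0$, then $u$ is soft and $c(u)=-\xi$. If $\zeta>0$, then $w$ is soft and $c(w)=\zeta$. So in either menu we may choose $\stp u$ and $\stp w$ with probabilities proportional to $\xi$ and $\zeta$. The expected payoff is
\[
 -\frac{\xi^2}{\xi+\zeta}\,\phi(u)+\frac{\zeta^2}{\xi+\zeta}\,\phi(w)=G_{f_c}(b).
\]
From now on let $\xi=\zeta=0$. Then $G_{f_c}(b)=0$. Moreover, $c(u)\ge0$ if $u$ is soft, and $c(w)\le0$ if $w$ is soft.

\emph{Refining menus.} If $c$ vanishes at a soft endpoint, stop there, for payoff zero. Otherwise the two inequalities just stated are strict. We claim that some distribution $q_0$ on the brackets in the menu has expected payoff
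\[
  -A_1\phi(u)+A_2\phi(w),
\]
with known coefficients $A_1,A_2\ge0$, where $A_1=0$ if $u$ is hard and $A_2=0$ if $w$ is hard. If the hint is $+$ or $-$, the only bracket in the menu has this form, because $m$ is hard. If the hint is $0$, the two brackets have payoffs
\[
 -\alpha\psi_1\phi(u)+\psi_2\phi(m)
 \qquad\text{and}\qquad
 -\psi_3\phi(m)+\beta\psi_4\phi(w),
\]
where $\psi_1,\dots,\psi_4\ge0$ are values of $\psi$. Mixing them in the ratio $\psi_3:\psi_2$ cancels $\phi(m)$, and any ratio works if $\psi_2=\psi_3=0$. This proves the claim.

Now give weight $1$ to $q_0$, weight $A_1/c(u)$ to $\stp u$ if $u$ is soft, and weight $A_2/|c(w)|$ to $\stp w$ if $w$ is soft. The weighted payoffs sum to zero. Normalizing the weights gives $q$.

\emph{Closing menus.} Here $|\phi(u)-\phi(w)|\le\gamma$. If both endpoints are hard, then $0\le\phi(u)\le\gamma$, so $\stp u$ has payoff at most $\gamma$. If only $u$ is soft, then $\phi(u)\le\phi(w)+\gamma\le\gamma$ and $c(u)\in[0,1]$, so again $\stp u$ has payoff at most $\gamma$. The case in which only $w$ is soft is symmetric. If both are soft, choose $s\in[0,1]$ with $sc(u)+(1-s)c(w)=0$. Stopping at $u$ with probability $s$, and at $w$ otherwise, has expected payoff $sc(u)(\phi(u)-\phi(w))\le\gamma$.
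\end{proof}

\section{Learning a randomized plan from the menus}\label{sec:online}

Lemma~\ref{lem:step} responds to one weighting at a time. In this section we learn a randomized plan that responds to all the weightings $f_c$ at once.

\begin{proposition}[Learning one level]\label{prop:level}
Fix a plan $\pi$ and menus as in Lemma~\ref{lem:step}. Let $\gamma'=0$ in case (i) and $\gamma'=\gamma$ in case (ii). Using three deployments and $n$ samples in total, one can compute a randomized plan $Q$, with each $Q_x$ supported on $M_x$, such that
\[
  \bbE\,\Phi(Q)\le\Phi(\pi)+\gamma'+C\sqrt{\frac{L\log^3n}{n}} .
\]
\end{proposition}

The map $c\mapsto f_c$ is not linear, so it is not enough to control $f_a$ for the tests $a\in\calA$. We first decompose the family $\{f_c\}$ into scales.

\begin{lemma}[Chaining]\label{lem:chain}
Let $K=\lceil\log_2n\rceil$. There are finite sets of weightings $\calD_{-1},\calD_0,\dots,\calD_K$ and numbers $L_k,\rho_k$ such that:
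\begin{enumerate}[label=(\roman*)]
\item $\calD_{-1}=\{(a,0):a\in\calA\}$, and the members of the other sets have first coordinate $0$;
\item $|\calD_k|\le e^{L_k}$, the members of $\calD_k$ have norm at most $\rho_k$, and $W=\sum_k\rho_k\sqrt{L_k}$ satisfies $1\le W\le C\sqrt{L\log^3n}$;
\item for each $c\in\calC$ there are $g_k\in\conv(\calD_k)$ with $\|f_c-\sum_kg_k\|\le3/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a sequence $a_1,a_2,\dots$ in $\calA$, let $c^{(k)}$ be the average of its first $2^k$ terms. Let $\calD_0=\{(0,\psi_a):a\in\calA\}$, and take $\rho_k=1$ and $L_k=L$ for $k\le0$. For $k\ge1$, put $\rho_k=4\sqrt{J/2^k}$ and $L_k=2^kL$. Let $\calD_k$ consist of the pairs $(0,\psi)$, over all sequences, in which $\psi$ is $\psi_{c^{(k)}}-\psi_{c^{(k-1)}}$ clipped pointwise to $[-\rho_k,\rho_k]$. Then $W=2\sqrt L+4K\sqrt{JL}$, which gives (i) and (ii).

For (iii), draw the $a_i$ independently from a distribution on $\calA$ with mean $c$. Let $g_k$ be the expectation of the corresponding member of $\calD_k$, using $a_1$ for $k\le0$. The first coordinate of $\sum_kg_k$ is exactly $c$.

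For the second coordinate, fix a point of $\Omega$. At either endpoint of its bracket,
\[
 c^{(k)}-c^{(k-1)}=2^{-k}\sum_{i\le2^{k-1}}(a_{i+2^{k-1}}-a_i)
\]
is a sum of $2^{k-1}$ independent centered terms bounded by $2^{1-k}$. By Hoeffding's inequality, its absolute value exceeds $\rho_k/2$ with probability at most $2e^{-J}$. By \eqref{eq:lip}, clipping at scale $k$ is therefore active with probability at most $4/n^3$, and it changes the value by at most $1$. Without clipping, the sum telescopes to $\psi_{c^{(K)}}$. By \eqref{eq:lip} again, $\bbE|\psi_{c^{(K)}}-\psi_c|\le2\cdot2^{-K/2}$. The total error is at most $4K/n^3+2/\sqrt n\le3/\sqrt n$.
\end{proof}

The following consequence is used both here and for rounding.

\begin{lemma}[Maximal inequality]\label{lem:max}
Let $T$ be a random linear functional on weightings, with $|T(f)|\le5\|f\|$ always. Suppose that $\bbE e^{T(f)}\le e^{\tau^2\|f\|^2/2}$ for every fixed $f$. Then
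\[
  \bbE\sup_{c\in\calC}T(f_c)\le\sqrt2\,\tau W+\frac{15}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:chain} gives $\sup_cT(f_c)\le\sum_k\max_{f\in\calD_k}T(f)+15/\sqrt n$. By linearity, $T(f)$ is sub-Gaussian with variance proxy $\tau^2\rho_k^2$ for each $f\in\calD_k$. So the $k$th maximum has expectation at most $\tau\rho_k\sqrt{2L_k}$.
\end{proof}

We also use the standard guarantee for exponential weights. With $N$ experts, $n$ rounds and arbitrary gains in $[-R,R]$, its regret is at most $R\sqrt{2n\log N}$ \citep[Theorem~2.2]{cesabianchi2006}.

\begin{proof}[Proof of Proposition~\ref{prop:level}]
\emph{The data.} Let $h_1(x),h_2(x),h_3(x)$ be the left endpoint, midpoint and right endpoint of $\pi(x)$. If $\pi(x)=\stp v$, let all three equal $v$. Draw $e_1,\dots,e_n$ independently and uniformly from $\{1,2,3\}$. Deploy each $h_e$ once, taking one sample for every $t$ with $e_t=e$. This gives i.i.d.\ triples $(e_t,X_t,Z_t)$, which we process offline in order.

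Define $\widehat\phi_t:[0,1]\to[-3,3]$ to be zero except at $h_{e_t}(X_t)$. There it equals $3Z_t$ if $\pi(X_t)$ is a bracket, and $Z_t$ if $\pi(X_t)$ is a stop. Given $X_t$, it is an unbiased estimate of $\phi(X_t,\cdot)$ at every point that appears in $M_{X_t}$.

\emph{The online learner.} Run one copy of exponential weights on each $\calD_k$. In round $t$, add up the mean weightings of all the copies to get $(c_t,\widehat\psi_t)$. By Lemma~\ref{lem:chain}(i), $c_t\in\calC$. Let $\psi_t$ be $\widehat\psi_t$ clipped to $[0,1]$, and let $q_t(x)$ be the response of Lemma~\ref{lem:step} to $(c_t,\psi_t)$. Define
\[
  \overline G_t(f)=\bbE_{X\sim P}\,\bbE_{\sigma\sim q_t(X)}G_f(X,\sigma).
\]
Let $\widehat G_t(f)$ be $\bbE_{\sigma\sim q_t(X_t)}G_f(X_t,\sigma)$, computed with $\widehat\phi_t$ in place of $\phi(X_t,\cdot)$. Given the earlier rounds, $\widehat G_t(f)$ has mean $\overline G_t(f)$.

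The functional $\widehat G_t(c,\psi)$ is a finite linear combination of values of $c$ and $\psi$. Since $\widehat\phi_t$ is nonzero at no more than one point, the absolute values of its coefficients sum to at most $3$. Let $z_t(\omega)$ be the coefficient of $\psi(\omega)$. Form $\widetilde G_t$ by replacing this coefficient with
\[
 \widetilde z_t(\omega)=
 \begin{cases}
 0&\text{if }\widehat\psi_t(\omega)<0\text{ and }z_t(\omega)<0,\\
 0&\text{if }\widehat\psi_t(\omega)>1\text{ and }z_t(\omega)>0,\\
 z_t(\omega)&\text{otherwise.}
 \end{cases}
\]
Each expert $f\in\calD_k$ receives the gain $\widetilde G_t(f)\in[-3\rho_k,3\rho_k]$. The output is $Q=n^{-1}\sum_tq_t$.

\emph{Regret.} For every $y\in[0,1]$ and every $\omega\in\Omega$,
\[
 z_t(\omega)\bigl(y-\psi_t(\omega)\bigr)\le\widetilde z_t(\omega)\bigl(y-\widehat\psi_t(\omega)\bigr).
\]
Indeed, in the first two cases above the left side is nonpositive, and in the third case $z_t(\omega)(\psi_t(\omega)-\widehat\psi_t(\omega))\ge0$. Apply this with $y=\psi_c(\omega)$. Then use Lemma~\ref{lem:chain}(iii) and the regret bound of each copy. For all $c\in\calC$,
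\begin{align*}
 \sum_t\bigl(\widehat G_t(f_c)-\widehat G_t(c_t,\psi_t)\bigr)
 &\le\sum_t\bigl(\widetilde G_t(f_c)-\widetilde G_t(c_t,\widehat\psi_t)\bigr)\\
 &\le\sum_k3\rho_k\sqrt{2nL_k}+9\sqrt n\;\le\;CW\sqrt n .
\end{align*}

\emph{Passing to the population.} Let $T=n^{-1}\sum_t(\overline G_t-\widehat G_t)$. For fixed $f$, this is a sum of $n$ martingale differences bounded by $5\|f\|/n$. By Hoeffding's lemma, Lemma~\ref{lem:max} applies with $\tau=5/\sqrt n$. The regret bound gives
\[
 \Phi(Q)=\sup_c\frac1n\sum_t\overline G_t(f_c)
 \le\sup_cT(f_c)+\frac1n\sum_t\widehat G_t(c_t,\psi_t)+\frac{CW}{\sqrt n}.
\]
The pair $(c_t,\psi_t)$ is determined by the earlier rounds, so $\bbE\widehat G_t(c_t,\psi_t)=\bbE\overline G_t(c_t,\psi_t)$. By Lemma~\ref{lem:step},
\[
 \overline G_t(c_t,\psi_t)\le\bbE_X\,G_{f_{c_t}}(X,\pi(X))+\gamma'\le\Phi(\pi)+\gamma'.
\]
Taking expectations completes the proof.
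\end{proof}

\section{Learning the sign hints and the rounding cells}\label{sec:hints}

Both constructions in this section are adapted from \citet[Sections~4 and~5]{noarov2026}.

To obtain hints, deploy a predictor $h$ on $n$ fresh samples. Let $N_x$ be the number of occurrences of $x$, and let $\overline Z_x$ be their average residual. Put $s_x=\sqrt{2J/N_x}$ and $\widehat r_x=\min\{1,2s_x\}$. The hint at $x$ is $+$ if $\overline Z_x>s_x$, is $-$ if $\overline Z_x<-s_x$, and is $0$ otherwise. An unseen context has hint $0$ and $\widehat r_x=1$.

\begin{lemma}[Sign hints]\label{lem:hints}
With probability at least $1-3/n^2$, the following hold for all $x$. The hints $+$, $-$ and $0$ imply $\phi(x,h(x))>0$, $\phi(x,h(x))<0$ and $|\phi(x,h(x))|\le\widehat r_x$ respectively, and $\widehat r_x\le r(x)$.
\end{lemma}

\begin{proof}
Condition on the contexts. By Hoeffding's inequality and a union bound, $|\overline Z_x-\phi(x,h(x))|\le s_x$ for all observed $x$, except with probability $2ne^{-J}=2/n^2$. This gives the three implications.

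If $p_x\le16J/n$, then $\widehat r_x\le1=r(x)$. There are fewer than $n$ other contexts. By a Chernoff bound, each of them has $N_x<np_x/2$ with probability at most $e^{-np_x/8}\le n^{-3}$. When $N_x\ge np_x/2$, we have $2s_x\le4\sqrt{J/(np_x)}=r(x)$.
\end{proof}

To obtain cells, draw $n$ contexts using any deployment and sort them lexicographically. Let $\Pi$ be the partition of $\calX$ into the sampled singletons and the open gaps they leave, including the gaps before the first and after the last. Define
\[
  V=\sum_{S\in\Pi}\left(\int_Sr\,dP\right)^2 .
\]

\begin{lemma}[Variance budget]\label{lem:cells}
$\bbE V\le18J/n$.
\end{lemma}

\begin{proof}
The singletons contribute at most $\sum_xp_x^2r(x)^2\le(16J/n)\sum_xp_x\le16J/n$. Since $r\le1$, the gaps contribute at most the probability that two fresh contexts fall in the same gap. Sort all $n+2$ contexts, breaking ties at random. Two fresh contexts in the same gap are adjacent in this order. By exchangeability, they are adjacent with probability $2/(n+2)$.
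\end{proof}

\section{Rounding the randomized plan}\label{sec:rounding}

Fix an ordering of the finitely many states. To round a randomized plan $Q$, draw an independent uniform seed $U_S\in(0,1)$ for each cell $S\in\Pi$. For $x\in S$, let $\pi'(x)$ be the $U_S$-quantile of $Q_x$. Thus $\pi'(x)$ has law $Q_x$ for each fixed $x$.

\begin{lemma}[Rounding preserves soundness and the potential]\label{lem:round}
Let $\pi$ be sound. Let the menus be either its closing menus or its refining menus with valid hints. If each $Q_x$ is supported on $M_x$, then $\pi'$ is sound, and in expectation over the seeds,
\[
  \bbE\,\Phi(\pi')\le\Phi(Q)+CW\bigl(\sqrt V+n^{-1/2}\bigr).
\]
\end{lemma}

\begin{proof}
Each endpoint of a bracket in $M_x$ is either inherited from $\pi(x)$ together with its flag, or is the midpoint flagged according to a valid hint. So $\pi'$ is sound.

For a weighting $f$, let $T(f)=\sum_{S\in\Pi}T_S(f)$, where
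\[
 T_S(f)=\int_S\Bigl(G_f(x,\pi'(x))-\bbE_{\sigma\sim Q_x}G_f(x,\sigma)\Bigr)\,dP(x).
\]
These terms are independent and centered, and $|T(f)|\le4\|f\|$. The integrand vanishes where $|M_x|=1$. Where $|M_x|\ge2$, the payoffs of the states in $M_x$ involve $\phi(x,\cdot)$ only at soft endpoints of $\pi(x)$ and at a midpoint with hint $0$. At all of these points $|\phi|\le r(x)$. Therefore $|T_S(f)|\le4\|f\|\int_Sr\,dP$.

By Hoeffding's lemma, Lemma~\ref{lem:max} applies with $\tau=4\sqrt V$. The claim follows from $\Phi(\pi')\le\Phi(Q)+\sup_cT(f_c)$.
\end{proof}

\section{Putting the deterministic learner together}\label{sec:main}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1. Probe, learn and round at every level}
\begin{enumerate}[leftmargin=2em]
\item Set $n=\lceil C_0LB^2\eps^{-2}\log^4(LB/\eps)\rceil$ for a large universal constant $C_0$.
\item Draw $n$ contexts and build the cells $\Pi$. Set $\pi_0\equiv(0,1,0,0)$.
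\item For $j=0,\dots,B-1$:
\begin{enumerate}[label=(\alph*)]
\item On $n$ samples, deploy the predictor that publishes the midpoint of $\pi_j(x)$, or $v$ if $\pi_j(x)=\stp v$. Compute the hints and the refining menus.
\item Learn a randomized plan on these menus by Proposition~\ref{prop:level}.
\item Round it with fresh seeds to get a plan $\pi_{j+1}$ of level $j+1$.
\end{enumerate}
\item Learn a randomized plan on the closing menus of $\pi_B$, and round it with fresh seeds.
\item Output the result, which is a deterministic predictor $h:\calX\to\Gamma$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Deterministic performative multicalibration]\label{thm:main}
Fix a finite test family $\calA$ and $\eps\in(0,1/10)$, and recall that $B=O(\log(\lambda/\eps))$. In every $\lambda$-Lipschitz environment, Algorithm~1 makes at most $4B+4$ deployments, uses at most
\[
  C\,\frac{LB^3\log^4(LB/\eps)}{\eps^2}=\widetilde O\left(\frac L{\eps^2}\right)
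\]
samples, and outputs a deterministic predictor $h$ with $\Err(h)\le\eps$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
The algorithm makes $1+4B+3$ deployments and uses $(2B+2)n$ samples, so it remains to bound the error.

Let $E_j$ be the event that the hints in the first $j$ iterations are valid. By Lemma~\ref{lem:hints}, $E_B$ fails with probability at most $3B/n^2$. By Lemma~\ref{lem:round} and induction, $\pi_j$ is sound on $E_j$.

Condition on everything up to and including the hints computed for $\pi_j$. This determines whether $E_{j+1}$ holds. If it does, apply Proposition~\ref{prop:level} and then Lemma~\ref{lem:round}. Now average over the conditioning, using $\bbE\sqrt V\le\sqrt{18J/n}$ from Lemma~\ref{lem:cells}. Since $\Phi\ge0$ and $E_{j+1}\subseteq E_j$, we obtain
\[
 \bbE\bigl[\Phi(\pi_{j+1})\one_{E_{j+1}}\bigr]\le\bbE\bigl[\Phi(\pi_j)\one_{E_j}\bigr]+\Delta,
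 \qquad
 \Delta=C\sqrt{\frac{L\log^4n}{n}} .
\]
The same argument applies to the closing step, with an extra $\gamma$. We have $\Phi(\pi_0)=0$ and $\Phi(h)=\Err(h)\le1$, so
\[
  \bbE\,\Err(h)\le(B+1)\Delta+\gamma+\frac{3B}{n^2}.
\]
For $C_0$ large enough, each of the three terms is at most $\eps/9$. Markov's inequality finishes the proof.
\end{proof}

\begin{remark}[Confidence]
To succeed with probability $1-\delta$, run $O(\log(2/\delta))$ independent copies at accuracy $\eps/3$. Deploy each output on $O((L+\log(2/\delta))/\eps^2)$ samples to estimate its error to within $\eps/3$, and keep the one with the smallest estimate.
\end{remark}

\section{ECE multicalibration, stability and discontinuous reactions}\label{sec:applications}

\subsection{ECE multicalibration and elicitable properties}

For a finite family $\calG$ of groups $g:\calX\to[0,1]$ and a predictor $h:\calX\to\Gamma$, define
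\[
 \operatorname{MC}(h;\calG)=\max_{g\in\calG}\sum_{v\in\Gamma}\bigl|\bbE[g(X)\one\{h(X)=v\}\,\phi(X,v)]\bigr|.
\]

\begin{corollary}\label{cor:ece}
In a $\lambda$-Lipschitz environment, $\widetilde O\bigl((\lambda/\eps+\log|\calG|)/\eps^2\bigr)$ samples suffice to learn a deterministic predictor with $\operatorname{MC}(h;\calG)\le\eps$ with probability at least $2/3$.
\end{corollary}

\begin{proof}
The grid $\Gamma$ has $O(\lambda/\eps)$ points and does not depend on the tests. Use the tests $g(x)s(v)$ with $g\in\calG$ and $s\in\{\pm1\}^\Gamma$, extended by zero off the grid. For this family, $\Err(h)=\operatorname{MC}(h;\calG)$ and $L=O(\lambda/\eps+\log|\calG|)$.
\end{proof}

For constant $\lambda$ and $|\calG|\le\operatorname{poly}(1/\eps)$, this is $\widetilde O(\eps^{-3})$. \citet{collina2026} prove an $\widetilde\Omega(\eps^{-3})$ lower bound in this regime, even for randomized predictors and without performativity.

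The residual need not be $Y-v$. Suppose that $Y\in[0,1]$ does not react to the forecast. For the $q$-expectile, take $Z=|q-\one\{Y\le v\}|\,(Y-v)$, which satisfies \eqref{eq:boundary} and gives a $1$-Lipschitz environment. For the $q$-quantile, take $Z=q-\one\{Y\le v\}$. If the conditional densities of $Y$ are at most $\lambda$, this satisfies \eqref{eq:boundary} and gives a $\lambda$-Lipschitz environment. \citet{collina2026} show that the randomized ECE rate is $\widetilde\Theta(\eps^{-3})$ for both properties, and they ask in their Section~5 whether requiring a deterministic predictor changes the rate. By Corollary~\ref{cor:ece}, it does not.

\subsection{One model that is stable for many losses}

Let $Y\in\{0,1\}$ and $Z=Y-v$. Let $\calL$ be a finite class of losses $\ell:[0,1]\times\{0,1\}\to[0,1]$, and let $\calH$ be a finite class of benchmarks $\calX\to[0,1]$. Assume that for each $\ell$ and $v$ we are given an action $k_\ell(v)$ minimizing the expected loss against a Bernoulli$(v)$ outcome. For a proper loss, $k_\ell(v)=v$.

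\begin{corollary}\label{cor:stable}
In a $\lambda$-Lipschitz environment, $\widetilde O(\log(2|\calL||\calH|)/\eps^2)$ samples and $O(\log(\lambda/\eps))$ deployments suffice to learn a deterministic predictor $h$ such that, with probability at least $2/3$,
\[
 \bbE\,\ell\bigl(k_\ell(h(X)),Y\bigr)\le\min_{g\in\calH}\bbE\,\ell(g(X),Y)+\eps
 \qquad\text{for all }\ell\in\calL.
\]
On both sides, $Y$ is the outcome induced by publishing $h(X)$.
\end{corollary}

\begin{proof}
We use the argument of \citet{gopalan2023}. The link between performative multicalibration and stability is due to \citet{perdomo2025}. Let $\partial\ell(z)=\ell(z,1)-\ell(z,0)$. For $y\in\{0,1\}$ and any $v$,
\[
 \ell(z,y)=(1-v)\ell(z,0)+v\ell(z,1)+(y-v)\,\partial\ell(z).
\]
By the optimality of $k_\ell(v)$, it follows that
\[
 \ell(k_\ell(v),y)-\ell(g(x),y)\le(y-v)\bigl(\partial\ell(k_\ell(v))-\partial\ell(g(x))\bigr).
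\]
Apply Theorem~\ref{thm:main} at accuracy $\eps/2$ to the tests $\frac12\bigl(\partial\ell(k_\ell(v))-\partial\ell(g(x))\bigr)$.
\end{proof}

\subsection{Discontinuous reactions}

Without continuity, a good deterministic forecast need not exist, as $\mu(v)=\one\{v\le1/2\}$ shows. \citet{perdomo2025} handles arbitrary reactions with a mixture of many models, for tests that are continuous in $v$. For Lipschitz tests, very little of that randomness is needed.

\begin{corollary}\label{cor:jump}
Assume only \eqref{eq:boundary} about the environment, and suppose instead that every test is $\lambda$-Lipschitz in $v$. With the samples and deployments of Theorem~\ref{thm:main}, one can learn a randomized predictor $Q$ with $\Err(Q)\le\eps$ with probability at least $2/3$. Each $Q_x$ is supported on at most two values, at distance at most $\eps/(36\lambda)$.
\end{corollary}

\begin{proof}
Run Algorithm~1 with the closing menu $\{\stp u,\stp w\}$ for every bracket, and omit the last rounding. Continuity of $\phi$ was used only in Lemma~\ref{lem:step}(ii), in the case $\xi=\zeta=0$. So it suffices to find a stop with payoff at most $\gamma$ in that case.

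If $c(u)\le0$, stop at $u$. Either $u$ is soft and $c(u)=0$, or $u$ is hard and $\phi(u)\ge0$, so the payoff is at most $0$. If $c(w)\ge0$, argue symmetrically. Otherwise $c(u)>0>c(w)$. Since $c$ is $\lambda$-Lipschitz, $0<c(u)\le\gamma$, and stopping at $u$ has payoff at most $\gamma$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\lambda\ge1$, $\eps\le2^{-11}$ and $M\ge1$. There is a family of $2^M$ tests on $M$ contexts with the following property. Consider any learner that, in every $\lambda$-Lipschitz environment with $Y\in\{0,1\}$ and $Z=Y-v$, outputs a deterministic $h$ with $\Err(h)\le\eps$ with probability at least $2/3$. In the worst case, it uses
\[
  \Omega\left(\frac{M\log(\lambda/\eps)}{\eps^2}\right)
\]
samples. Already for $M=1$, it makes $\Omega(\log(\lambda/\eps))$ deployments, whatever their batch sizes.
\end{theorem}

For $M=1$ the tests are the constants $\pm1$. A randomized predictor can pass them after $O(\eps^{-2})$ samples, for every $\lambda$ \citep[Corollary~3.5(a)]{perdomo2025}. So the logarithm is a cost of determinism.

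\begin{proof}
Let $P$ be uniform on $M$ contexts, and let the tests be all functions of $x$ with values $\pm1$. Then $\Err(h)=M^{-1}\sum_x|\phi(x,h(x))|$. Let $\Theta\subseteq[1/4,3/4]$ consist of $R\ge\lambda/(16\eps)\ge128$ points spaced $8\eps/\lambda$ apart. Draw $\theta$ uniformly from $\Theta^M$, and let $\phi(x,v)$ be $\lambda(\theta_x-v)$ clipped to $[-4\eps,4\eps]$. The outcome is Bernoulli with mean $v+\phi(x,v)$, which lies in $[0,1]$.

We have $|\phi(x,v)|=4\eps$ unless $|v-\theta_x|<4\eps/\lambda$. So if $\Err(h)\le\eps$, rounding $h(x)$ to the nearest point of $\Theta$ recovers $\theta_x$ for at least $3M/4$ contexts. For an $h$ independent of $\theta$, this has probability at most $p_0=2^MR^{-3M/4}$. By Fano's inequality, the mutual information $I$ between $\theta$ and the learner's transcript satisfies
\[
 I\ge\tfrac23\log(1/p_0)-\log2\ge M\bigl(\tfrac12\log R-\tfrac53\log2\bigr)\ge\tfrac14M\log R.
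\]

For $v\notin[1/8,7/8]$, the law of the outcome does not depend on $\theta$. Consider the reference environment that uses this common law there, and uses Bernoulli$(v)$ outcomes for $v\in[1/8,7/8]$. Given the past, each sample has KL divergence from the reference at most $(4\eps)^2/(\frac18\cdot\frac78)\le147\eps^2$. By the chain rule, $I\le147\eps^2N$ for a learner that uses at most $N$ samples. This proves the first claim.

For the second, let $M=1$, fix the learner's coins, and reveal $\phi(v)$ exactly after each deployment of $v$. This lets the learner simulate any batch. For a given $v$ there are at most three possible answers as $\theta$ varies: $4\eps$, $-4\eps$, and the answer for the unique $\theta$, if any, with $|v-\theta|<4\eps/\lambda$. After $D$ deployments there are at most $3^D$ possible outputs, and each succeeds for at most one $\theta$. Averaging over the coins gives $3^D/R\ge2/3$.
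\end{proof}

\appendix

\section{A polynomial-time learner}\label{app:poly}

Here we carry out the two simpler approaches from the overview. Both follow \citet{noarov2026} closely. Residuals are nonincreasing in $v$, for example, when $\mu(x,\cdot)$ is $1$-Lipschitz or nonincreasing. We count arithmetic operations and test evaluations at unit cost.

\begin{theorem}\label{thm:poly}
In a $\lambda$-Lipschitz environment, one can learn a deterministic predictor with $\Err(h)\le\eps$, with probability at least $2/3$, from $\widetilde O(L/\eps^4)$ samples. If every $\phi(x,\cdot)$ is known to be nonincreasing, then $\widetilde O(L/\eps^2)$ samples suffice. In both cases, training and evaluation take time polynomial in $|\calA|$, $d$, $\log\lambda$ and $1/\eps$.
\end{theorem}

\begin{proof}
Let $H=1$ in the monotone case and $H=1/\gamma$ otherwise. Take $n=\lceil C_0H^2LB\eps^{-2}\log(LB/\eps)\rceil$.

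\emph{Intervals.} Bisect $[0,1]$ for $B$ steps, in parallel over contexts, with a fresh batch of hints at each step. Keep the right half if the hint is $+$, and the left half otherwise. Let $u_x$ be the final left endpoint. Run a second bisection that keeps the left half if the hint is $-$, and the right half otherwise. Let $w_x$ be its final right endpoint. Let $\overline r_x$ be the largest value of $\widehat r_x$ over the $2B$ batches.

Assume that Lemma~\ref{lem:hints} holds for every batch, which fails with probability at most $6B/n^2$. Then $\overline r_x\le r(x)$. In the first bisection, the left endpoint always has $\phi\ge0$, strictly unless it is $0$, and the right endpoint always has $\phi\le\overline r_x$. The second bisection is symmetric. Hence
\[
 0\le\phi(x,u_x)\le\overline r_x+\gamma,\qquad-\overline r_x-\gamma\le\phi(x,w_x)\le0 .
\]
In the monotone case $u_x\le w_x$, since otherwise $\phi(x,w_x)\ge\phi(x,u_x)>0$. We then set $I_x=[u_x,w_x]$. In the general case, set $I_x=\{u_x\}$ if $\overline r_x\le\gamma$. Otherwise set $I_x=[0,1]$, and note that $Hr(x)>1$ for such $x$.

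In both cases $|\phi(x,\cdot)|\le Hr(x)+2\gamma$ on $I_x$. Moreover, $I_x$ is either a point at which $|\phi|\le2\gamma$, or an interval $[u,w]$ with endpoints in $\Gamma$ and $\phi(x,u)\ge0\ge\phi(x,w)$.

\emph{Online learning.} Run exponential weights on $\calA$ for $n$ rounds, and let $c_t\in\calC$ be its mixture in round $t$. Define $q_t(x)$ as follows. If $I_x$ is of the first type, publish its only point. Otherwise publish $u$ if $c_t(x,u)\le0$, or else $w$ if $c_t(x,w)\ge0$. If neither holds, binary search finds adjacent grid points $v<v'$ in $I_x$ with $c_t(x,v)\ge0\ge c_t(x,v')$. Mix them so that $c_t$ has mean zero. As in Lemma~\ref{lem:step}(ii), in every case $\bbE_{v\sim q_t(x)}[c_t(x,v)\phi(x,v)]\le2\gamma$.

Draw one uniform seed, and deploy the corresponding quantile of $q_t$ on one sample. If $v_t$ is the published value, give test $a$ the gain $a(X_t,v_t)Z_t$. Let $Q=n^{-1}\sum_tq_t$. The regret bound and the sub-Gaussian maximal inequality for martingales, used as in Proposition~\ref{prop:level}, give
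\[
 \bbE\,\Err(Q)\le2\gamma+C\sqrt{L/n}.
\]

\emph{Rounding.} Build the cells from an independent sample, and round $Q$ to $h$ with one seed per cell. On $I_x$, write $\phi$ as its clipping to $[-Hr(x),Hr(x)]$ plus a remainder of size at most $2\gamma$. The remainder changes each test by at most $4\gamma$. For the clipped part, cell $S$ contributes an independent centered term bounded by $2H\int_Sr\,dP$. The maximal inequality over $\calA$ and Lemma~\ref{lem:cells} now give, including the failure event,
\[
 \bbE\,\Err(h)\le6\gamma+CH\sqrt{\frac{LJ}{n}}+\frac{6B}{n^2}\le\frac\eps3
\]
for $C_0$ large enough. Markov's inequality gives the error bound.

The learner uses $(2B+2)n$ samples. It stores the hint tables, the $n$ weight vectors, the sorted contexts and the seeds. From these, $I_x$, every $q_t(x)$ and $h(x)$ can be computed in polynomial time for any given $x$.
\end{proof}

\end{document}
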